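# On the smoothness needed for convergence of the method of successive averages with pairwise route swapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise route swapping, and the method of successive averages (MSA) built on it, are known to approach user equilibrium in the steady state model when route cost is a monotone and continuously differentiable function of route flow. This paper determines how much of this smoothness is needed on the Hölder scale. It is shown that both processes converge to the set of equilibria on every network, provided that the route cost vector is monotone and Hölder continuous with exponent at least $1/3$. For every smaller positive exponent, a network is constructed whose non-separable costs are strongly monotone and Hölder continuous with that exponent, and on which the continuous process has a periodic orbit. From a particular starting point on this network, MSA with step lengths $1/n$ approaches that orbit rather than the equilibrium. Hence monotonicity and continuity do not guarantee convergence, and the critical exponent is exactly $1/3$.

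## 1 Introduction

In a steady state traffic model each route has one flow and one cost. The flows are at user equilibrium when every used route is a cheapest route for its origin-destination (OD) pair. Smith (1984) introduced the process in which traffic swaps from each route to each cheaper alternative at a rate proportional to the saving. He showed, using a Lyapunov function, that it converges to equilibrium for smooth monotone costs. In computations the process is followed in discrete steps, for instance with the step lengths $1/n$ of the method of successive averages (MSA). The convergence theorem of Powell and Sheffi (1982) for predetermined steps needs two derivatives of the objective function. Mounce and Carey (2015) reduced this to one continuous derivative for pairwise swapping, and pointed out that queueing costs fail even this condition.

No derivative of the cost appears in the definition of the process, of equilibrium or of monotonicity. It is therefore natural to ask whether smoothness is needed at all, and if so how much. Recall that a cost vector $C$ is $\theta$-Hölder if $|C(X)-C(Y)|\le L|X-Y|^\theta$ for some constant $L$. The answer, for $0<\theta\le1$, is that *pairwise swapping converges to the set of equilibria for all networks, all monotone $\theta$-Hölder costs and all starting points if and only if $\theta\ge1/3$*. This holds for the continuous process and for MSA (with feasible iterates). Sections 2 and 3 set out the model. Section 4 proves convergence, including at the exponent $1/3$ itself. Section 5 gives the counterexamples, in which costs are non-separable and the number of OD pairs depends on $\theta$.

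Smith's argument has been extended to many other adjustment rules by Hofbauer and Sandholm (2009) and Arcak and Martins (2020), with continuously differentiable costs. Mounce (2006) used directional derivatives to treat the continuous process with monotone queueing costs. For Lipschitz costs, Smith's calculation remains valid almost everywhere along a trajectory. All these arguments differentiate the cost along the trajectory, which need not be possible below Lipschitz continuity. We know of no earlier convergence theorem for pairwise swapping with general monotone costs in that range, and of no earlier counterexample with continuous monotone costs. Among results for other processes, Hough (2026) proved convergence of all-or-nothing averaging for continuously differentiable monotone costs, and Ghosh (2026) found periodic orbits of best-response dynamics in strongly monotone games with finitely many players.

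Several tools are borrowed. The time averaging in section 4 follows the idea of the commutator estimate of Constantin et al. (1994) for the Euler equations. The passage from second to first differences is that of Marchaud (1927), and the passage to discrete steps is a standard compactness argument (see Benaïm et al., 2005). Section 5 reuses coordinates at widely separated scales, as in Assouad (1983), and extends monotone data by the method of Minty (1970).

## 2 The steady state model

Let $\mathcal K$ be a finite set of OD pairs. Pair $k$ has demand $\rho_k>0$ and route set $R_k$, and there are $N$ routes in all. The feasible set is
$$D=\Big\{X\in\mathbb R_+^N:\sum_{r\in R_k}X_r=\rho_k\ \text{ for all }k\in\mathcal K\Big\}.$$
The route cost vector $C:D\to\mathbb R^N$ is continuous. The cost of a link may depend on the flows on other links.

**Definition 1.** *$C$ is monotone if $(C(X)-C(Y))\cdot(X-Y)\ge0$ for all $X,Y\in D$. It is strongly monotone if this product is at least $c|X-Y|^2$ for some constant $c>0$.*

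Write $x_+=\max\{x,0\}$ and $\delta_{rj}=e_j-e_r$, where the $e_r$ are the unit coordinate vectors. With sums taken over ordered pairs of routes $r,j$ joining the same OD pair, put
$$\Phi(X,P)=\sum X_r(P_r-P_j)_+\delta_{rj},\qquad W(X,P)=\sum X_r(P_r-P_j)_+^2 .$$
The pairwise swap vector is $\phi(X)=\Phi(X,C(X))$, and Smith's objective function is $V(X)=W(X,C(X))$. Both vanish exactly at the user equilibria. The continuous process is
$$X'(t)=\phi(X(t)).\tag{1}$$
A solution is a continuously differentiable curve in $D$ satisfying (1). Solutions are not assumed to be unique, and the results of section 4 apply to all of them. Since $V$ is continuous and $D$ is compact, $V\to0$ implies that the distance to the set of equilibria tends to zero.

Define also $G(X)=\sum X_r(C_r(X)-C_j(X))_+^3$ and $M=\sum_k|R_k|\rho_k$. The following lemma is essentially the algebraic part of Smith's proof.

**Lemma 1.** *$W$ is linear in $X$, and $\nabla_PW=-2\Phi$. For $X\in D$,*
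$$W(\phi(X),C(X))\le-G(X)\le-V(X)^{3/2}/\sqrt M.$$

*Proof.* The first two statements are immediate. If $r,j\in R_k$ and $P_r>P_j$, then
$$W(\delta_{rj},P)=\sum_{l\in R_k}\big[(P_j-P_l)_+^2-(P_r-P_l)_+^2\big]\le-(P_r-P_j)^2.$$
This gives the first inequality. The second is Hölder's inequality with weights $X_r$. $\square$

Below, $A\lesssim B$ means that $A\le KB$ for a constant $K$. The letters $c$ and $K$ denote positive constants that may change from line to line.

## 3 The discrete swap process

Given step lengths $\alpha_n>0$, the discrete process is
$$X_{n+1}=X_n+\alpha_n\phi(X_n).\tag{2}$$
MSA is the case $\alpha_n=1/n$. Only sequences that stay in $D$ are considered. A step from a point of $D$ is always feasible if $\alpha_nN$ times the largest cost difference on $D$ is at most 1.

## 4 Convergence for exponents of at least one third

Since $D$ is bounded, a cost that is $\theta$-Hölder with $\theta\ge1/3$ is also $1/3$-Hölder. Throughout this section $C$ is monotone and $1/3$-Hölder with constant $L>0$.

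Let $\mathcal T$ be the subspace parallel to $D$. Subtracting from each route cost the mean cost for its OD pair preserves these hypotheses and does not change $\phi$, $V$ or $G$. We may therefore suppose that $C$ takes values in $\mathcal T$.

The first lemma resembles the inequality of Baillon and Haddad (1977) for gradients. It needs no gradient structure because it bounds a second difference.

**Lemma 2.** *Let $d\in\mathcal T$, and suppose that $Y+w\in D$ for all $w\in\mathcal T$ with $|w|\le|d|$. Put $C_\pm=C(Y\pm d)$. Then*
$$|C_++C_--2C(Y)|^4\le(4L)^3\,(C_+-C_-)\cdot2d.$$

*Proof.* Put $S=C_++C_--2C(Y)$. Monotonicity gives
$$(C(Y+w)-C_-)\cdot(d+w)\ge0,\qquad (C_+-C(Y+w))\cdot(d-w)\ge0.$$
Adding these and using the Hölder condition,
$$S\cdot w\le(C_+-C_-)\cdot d+2L|w|^{4/3}.$$
Take $w$ in the direction of $S$ with $|w|=(|S|/4L)^3$. This is at most $|d|/8$, since $|S|\le2L|d|^{1/3}$. The inequality becomes $|S||w|/2\le(C_+-C_-)\cdot d$, as required. $\square$

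Now let $X(t)$ solve (1). Write $P(t)=C(X(t))$ and $V(t)=V(X(t))$, and define
$$m_\tau(s)=(X(s+\tau)-X(s))\cdot(P(s+\tau)-P(s))\ge0,$$
$$B(t,u)=W(X(u),P(t))-W(X(u),P(u))+2X'(u)\cdot(P(t)-P(u)).$$
By Lemma 1, $B$ is a first order Taylor remainder of $W(X(u),\cdot)$. This function has a Lipschitz gradient, so
$$|B(t,u)|\lesssim|P(t)-P(u)|^2.\tag{3}$$

**Lemma 3.** *As $\tau\downarrow0$, uniformly for $s$ in a compact interval,*
$$\frac{V(s+\tau)-V(s)}{\tau}+\frac{2m_\tau(s)}{\tau^2}=W(X'(s),P(s))+\frac1{\tau^2}\int_s^{s+\tau}\big[B(s+\tau,u)-B(s,u)\big]du+o(1).\tag{4}$$

*Proof.* Put $t=s+\tau$. By linearity of $W$ in its first argument,
$$\begin{aligned}B(t,u)-B(s,u)={}&V(t)-V(s)+2X'(u)\cdot(P(t)-P(s))\\&-W(X(t)-X(u),P(t))-W(X(u)-X(s),P(s)).\end{aligned}$$
Since $X'$ and $P$ are continuous, the second line is $-\tau W(X'(s),P(s))+o(\tau)$. Integrate over $u$ and divide by $\tau^2$. $\square$

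The next lemma shows that, on average, the cost is more regular along a trajectory than the Hölder condition alone would give.

**Lemma 4.** *Suppose that $X(t)$ lies in the relative interior of $D$ on an open time interval, and let $I$ be a compact subinterval. Then for small $|\sigma|$,*
$$\|P(\cdot+\sigma)-P\|_{L^4(I)}\lesssim|\sigma|^{1/2}.$$

*Proof.* For small $\tau$ put $I_\tau=I+[-\tau,\tau]$ and
$$\Omega(\tau)=\sup_{|\sigma|\le\tau}\|P(\cdot+\sigma)-P\|_{L^4(I_\tau)}.$$
Let $0<\sigma\le\tau$. Apply (4) to $[t-\sigma,t+\sigma]$ and integrate over $t\in I_\tau$. The difference quotient of $V$ has a bounded integral, because $V$ is bounded. Hence by (3),
$$\int_{I_\tau}m_{2\sigma}(t-\sigma)\,dt\lesssim\tau^2+\tau\Omega(2\tau)^2.\tag{5}$$

Let $Y(t)$ be the midpoint of $X(t-\sigma)$ and $X(t+\sigma)$. Then
$$2(Y(t)-X(t))=\int_0^\sigma[X'(t+u)-X'(t-u)]\,du.$$
Since $\Phi$ is Lipschitz on bounded sets,
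$$\|Y-X\|_{L^4(I_\tau)}\lesssim\tau^2+\tau\Omega(2\tau).\tag{6}$$

Put $S(t)=P(t+\sigma)+P(t-\sigma)-2P(t)$. Lemma 2 applies at $Y(t)$ when $\tau$ is small, and gives
$$|S(t)|\lesssim m_{2\sigma}(t-\sigma)^{1/4}+|Y(t)-X(t)|^{1/3}.$$
Also $2(P(t\pm\sigma)-P(t))=S(t)\pm(P(t+\sigma)-P(t-\sigma))$. With (5) and (6) this yields
$$\Omega(\tau)\le\tfrac12\Omega(2\tau)+K\big(\tau^2+\tau\Omega(2\tau)^2\big)^{1/4}+K\big(\tau^2+\tau\Omega(2\tau)\big)^{1/3}.$$
Thus, for $\tau$ at most some $\tau_0$, the ratio $R(\tau)=\Omega(\tau)/\sqrt\tau$ satisfies
$$R(\tau)\le2^{-1/2}R(2\tau)+K\big(1+R(2\tau)^{1/2}\big)\le\tfrac45R(2\tau)+K'.$$
Since $R$ is bounded on $[\tau_0,2\tau_0]$, it is bounded on $(0,\tau_0]$. $\square$

**Theorem 1.** *Suppose that $C$ is monotone and $\theta$-Hölder on $D$ with $\theta\ge1/3$. Then every solution of (1) satisfies, for $0\le s<t$,*
$$V(X(t))+\int_s^tG(X(u))\,du\le V(X(s)).\tag{7}$$
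*Consequently $V(X(t))\le4M/t^2$, and $X(t)$ converges to the set of equilibria.*

*Proof.* First take $I$ as in Lemma 4. Integrate (4) over $I$ and discard the non-negative term containing $m_\tau$. By Lemma 1, inequality (7) on $I$ follows on letting $\tau\to0$, provided that the term containing $B$ tends to zero.

By (3), translating the interval of integration by at most $\tau$ changes the integral of a $B$ term by $o(\tau)$. The term in question is therefore
$$\frac1{\tau^2}\int_0^\tau\!\int_I\big[B(u+\sigma,u)-B(u,u+\sigma)\big]du\,d\sigma+o(1).\tag{8}$$

Let $O(u)$ be the set of pairs $(r,j)$ joining the same OD pair with $P_r(u)>P_j(u)$. If $O(t)=O(u)$, then
$$B(t,u)=\sum_{(r,j)\in O(u)}X_r(u)\big[(P_r-P_j)(t)-(P_r-P_j)(u)\big]^2.$$
The square is symmetric in $t$ and $u$, and $X$ is Lipschitz. So the integrand of (8) is uniformly $o(\tau)$ wherever $O(u+\sigma)=O(u)$.

Let $A_\sigma$ be the rest of $I$. The map $O$ is measurable and takes finitely many values, so the measure $|A_\sigma|$ tends to zero with $\sigma$, by continuity of translation in $L^1$. By (3), the Cauchy–Schwarz inequality and Lemma 4, the integral over $A_\sigma$ is $O(|A_\sigma|^{1/2}\sigma)=o(\tau)$. Hence (8) tends to zero.

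Now consider any solution. Since $X_r'\ge-KX_r$, a route that has been used stays used. Apart from finitely many instants, time therefore splits into finitely many open intervals on each of which the set of used routes is constant. On such an interval an unused route receives no flow, so it is no cheaper than any used route for its OD pair. Unused routes thus contribute nothing to $\phi$, $V$ or $G$. Deleting them gives a network with monotone $1/3$-Hölder costs for which the solution is interior. So (7) holds within each interval, and everywhere by continuity.

Finally, (7) and Lemma 1 show that $V^{-1/2}$ grows at rate at least $1/(2\sqrt M)$ while $V>0$. This gives the stated bound. $\square$

**Theorem 2.** *Suppose that $C$ is monotone and $\theta$-Hölder on $D$ with $\theta\ge1/3$. For every $\epsilon>0$ there is $\bar\alpha>0$ with the following property. If a sequence in $D$ satisfies (2), with $\sum\alpha_n=\infty$ and $\alpha_n\le\bar\alpha$ for all large $n$, then $V(X_n)<\epsilon$ for all large $n$. In particular, if $\alpha_n\to0$ and $\sum\alpha_n=\infty$, as in MSA, then $X_n$ converges to the set of equilibria.*

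*Proof.* Choose $t_0$ with $4M/t_0^2<\epsilon$. Join the iterates by line segments, taking time $\alpha_n$ over the $n$th segment. If no suitable $\bar\alpha$ existed, there would be pieces of such paths, each of duration $t_0$ and ending with $V\ge\epsilon$, whose largest steps tend to zero. These pieces are uniformly Lipschitz, so a subsequence converges uniformly. Since $\phi$ is uniformly continuous, the limit satisfies the integral form of (1). It has $V\ge\epsilon$ at time $t_0$, contrary to Theorem 1. $\square$

Notice that Theorem 2 covers both the fixed and the decreasing step lengths considered by Mounce and Carey (2015). It also applies to a dynamic model with finitely many fixed departure intervals, each treated as a separate OD pair, whenever the resulting costs are monotone and Lipschitz. In that setting a jump in the cost derivative is no obstacle to convergence.

## 5 Failure of convergence for exponents below one third

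In this section each OD pair $i$ is joined by two parallel links of its own, with flows $x_i$ and $\rho_i-x_i$. Call this a *two-route network*. Let the *saving* $p_i$ be the cost of the second link minus that of the first. Then (1) reads
$$x_i'=(\rho_i-x_i)(p_i)_+-x_i(-p_i)_+ .$$
At an interior point $x$, the swap vector therefore equals $v$ exactly when $p=\kappa(x,v)$, where
$$\kappa_i(x,v)=\frac{(v_i)_+}{\rho_i-x_i}-\frac{(-v_i)_+}{x_i}.\tag{9}$$

The plan is to construct a closed curve along which the costs required by (9) are strongly monotone, then to place MSA iterates near it, and finally to extend the costs. The objective function is made to recover its losses on a Cantor set of times. The construction exploits the fact that the two denominators in (9) can be very different.

Fix $0<\gamma<1/2$. For times $s<t$ write $\tau=t-s$ and $\Delta u=u(t)-u(s)$. Let $\bar u$ and $\operatorname{osc}u$ be the mean and the oscillation of $u$ on $[s,t]$, and put
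$$Q[u]=\tfrac12|u(t)-\bar u|^2-\tfrac12|u(s)-\bar u|^2=\tfrac12\Delta(|u|^2)-\bar u\cdot\Delta u.$$
Given a non-empty closed set $Z\subset\mathbb R$ of period 1, let $d(t)$ be the distance from $t$ to $Z$, and put
$$\omega=\tau(\tau+d(t))^{2\gamma-1}.$$
For $\tau\le1$ we have $\tau/2\le\omega\le\tau^{2\gamma}$.

**Definition 2.** *For $0<\beta<1$, a function $u$ is $\beta$-tame if $\operatorname{osc}u\lesssim\tau(\tau+d(t))^{\beta-1}$ whenever $\tau\le1$.*

Such a function is $\beta$-Hölder on bounded intervals and locally Lipschitz off $Z$. If $u$ is $\gamma$-tame then $(\operatorname{osc}u)^2\lesssim\omega$. If $h$ is $2\gamma$-tame then $|\Delta h|\lesssim\omega$.

The following criterion will be used. Let $\sigma_k$ be a decreasing geometric sequence. Suppose that $|u_k|\lesssim\sigma_k^\beta$, that $u_k$ has Lipschitz constant $\lesssim\sigma_k^{\beta-1}$, and that $d\lesssim\sigma_k$ on the support of $u_k$. Then $\sum u_k$ is $\beta$-tame. Indeed,
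$$\sum_k\min\{\sigma_k^\beta,\tau\sigma_k^{\beta-1}\}\lesssim\tau^\beta,$$
and when $d(t)>2\tau$ only terms with $\sigma_k\gtrsim d(t)$ contribute, giving the bound $\tau d(t)^{\beta-1}$.

**Lemma 5.** *There are a Lipschitz function $w:[0,1]\to\mathbb R^2$ and a closed interval $J\subset(0,1)$ of positive length with the following properties. Both $w$ and $y(t)=\int_0^tw$ vanish at 0 and 1. Also $|w|\le1$, with equality on $J$, and*
$$(y(t)-y(s))\cdot(w(t)-w(s))<0\qquad(t\in J,\ s\in[0,1],\ s\ne t).\tag{10}$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. It suffices to construct a closed curve $y$, with velocity $w$, on any time interval, and then to translate and rescale it.

Start with $w(t)=e^{\mathrm it^2}$ on $[0,t_1]$, where $t_1^2=3\pi/2$. For $0\le s<t\le t_1$ put $a=(t^2+s^2)/2$ and $b=(t^2-s^2)/2$. Changing variable from time to angle gives
$$\Delta y\cdot\Delta w=\sin b\int_0^b\big[(a+u)^{-1/2}-(a-u)^{-1/2}\big]\sin u\,du<0.$$
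Let $t_0=\sqrt\pi$, so that $w(t_0)=-1$, and take $y(t_0)=0$. At $t=t_0$, inequality (10) reads
$$\operatorname{Re}y(s)+y(s)\cdot w(s)<0.\tag{11}$$
Its case $s=0$ shows that $\operatorname{Re}y(0)<0$. Also $\operatorname{Re}y(t_1)=\int_{t_0}^{t_1}\cos(u^2)\,du<0$.

Extend the curve in three pieces. Before time 0, let $w$ rise linearly from 0 to 1; then $\operatorname{Re}y\le\operatorname{Re}y(0)$, so (11) holds. After time $t_1$, let $w$ fall linearly to 0 in a short time. With $y$ frozen at $y(t_1)$, the left side of (11) is affine in $w$ and negative at both ends, so (11) holds if this time is short enough. Finally, return to the starting point along a straight segment, beginning and ending at rest. This segment lies in $\operatorname{Re}y<0$, so (11) holds if the speed is small enough.

The times outside $(0,t_1)$ form a compact set, so (10) holds for all $t$ in an interval $J$ around $t_0$. $\square$

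**Lemma 6.** *There are a set $Z\ne\mathbb R$ as above, a $\gamma$-tame vector function $U$ and a $2\gamma$-tame real function $h$, all of period 1, and constants $c>0$ and $0<\eta\le1/2$, such that:*

*(i) $h'\le-c\,d^{2\gamma-1}$ almost everywhere off $Z$;*

*(ii) for all small $\tau$, $Q[U]-\Delta h\ge c\omega$ whenever $d(t)\le\eta\tau$ or $d(t)\ge\tau/\eta$.*

*Proof.* Take $w$, $y$ and $J$ from Lemma 5, and let $c_0$ be the distance from $J$ to $\{0,1\}$. Choose an integer $m$ so large that $\ell=|J|/m$ satisfies
$$\Lambda:=\ell^{2\gamma-1}\ge2/|J|.$$
This is possible because $\gamma<1/2$.

The cells of generation 0 are the intervals between consecutive integers. In each cell of generation $k$, take the image of $J$ under the increasing affine map from $[0,1]$ onto the cell, and divide it into $m$ equal cells of generation $k+1$. Let $Z_k$ be the union of the cells of generation $k$, which have length $\ell^k$, and let $Z=\bigcap Z_k$. Then $d\le\ell^k$ on $Z_k$, and $d\ge c_0\ell^{k+1}$ off $Z_{k+1}$.

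Let $h_k$ be the Lipschitz function that vanishes at the ends of the cells of generation $k$ and has derivative
$$h_k'=\Lambda^k\big(|J|^{-1}1_{Z_{k+1}}-1_{Z_k}\big).$$
This derivative has integral zero over each such cell. By the criterion, $h=\sum h_k$ is $2\gamma$-tame. Almost everywhere on $Z_k\setminus Z_{k+1}$,
$$h'=-\Lambda^k+(|J|^{-1}-1)\sum_{j<k}\Lambda^j\le-\Lambda^k/2.$$
This proves (i).

On each cell $[a,a+\ell^k]$ of generation $k$ put $w_k(t)=\ell^{k\gamma}w((t-a)/\ell^k)$, and put $w_k=0$ elsewhere. Let $y_k$ be the primitive of $w_k$ that vanishes at the ends of these cells. At every time, the pair $(y_k,w_k)$ has the form $(\ell^{k(1+\gamma)}y(u),\ell^{k\gamma}w(u))$ for some $u\in[0,1]$. At times in $Z$ we have $u\in J$, so $|w_k|$ is maximal there. Hence (10) gives
$$Q[w_k]\ge-\Delta y_k\cdot\Delta w_k/\tau\ge0\qquad(t\in Z,\ s<t).$$
For $t\in Z$ and $\tau\le c_0$, choose $k_0$ with $c_0\ell^{k_0+1}<\tau\le c_0\ell^{k_0}$. Then $s$ and $t$ lie in the same cell of generation $k_0$, and their rescaled separation lies in $[c_0\ell,c_0]$. By (10) and compactness, $Q[w_{k_0}]\gtrsim\tau^{2\gamma}$.

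For an integer $L$, let $U=(U_0,\dots,U_{L-1})$, where $U_j$ is the sum of the $w_k$ with $k\equiv j\pmod L$. This function is $\gamma$-tame. Since $\operatorname{osc}w_k\lesssim\tau^\gamma\ell^{\gamma|k-k_0|}$,
$$\Big|Q[U]-\sum_kQ[w_k]\Big|\le2\sum_{k'\ge k+L}\operatorname{osc}w_k\operatorname{osc}w_{k'}\le\epsilon_L\tau^{2\gamma},$$
where $\epsilon_L\to0$ as $L\to\infty$. Fix $L$ so large that $Q[U]\gtrsim\tau^{2\gamma}$ for $t\in Z$ and $\tau\le c_0$.

Moving $t$ by at most $\eta\tau$ changes $Q[U]$ by $O(\eta^\gamma\tau^{2\gamma})$. So for small $\eta$ and $\tau$ we still have $Q[U]\gtrsim\tau^{2\gamma}$ when $d(t)\le\eta\tau$. Multiplying $h$ by a small positive constant gives (ii) in this case.

If instead $d(t)\ge\tau/\eta$, then $-\Delta h\gtrsim\omega$ by (i), whereas $|Q[U]|\le(\operatorname{osc}U)^2\lesssim\eta\omega$. Decreasing $\eta$ completes the proof. $\square$

The remaining range of $d(t)$ is dealt with by further coordinates. In these, $f$ will represent a burst of flow onto a link, and $g$ a later rise in its cost.

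**Lemma 7.** *Given $Z$ and $\eta$, there is $c_\eta>0$ with the following property. For each $\zeta>0$ there are $\gamma$-tame vector functions $f,g\ge0$, with a common integer period and with $f_ig_i=0$ for all $i$, such that for $\tau\le1$,*
$$\bar f\cdot\Delta g\ge\begin{cases}(c_\eta-\zeta)\omega&\text{if }\eta\tau\le d(t)\le\tau/\eta,\\-\zeta\omega&\text{otherwise.}\end{cases}$$

*Proof.* Put $A=12/\eta^2+1$ and $\psi(u)=(1-|u|)_+$. For each $\sigma=2^{-k}$ with $k\ge0$, and each integer $j$ with $5\sigma\le d(j\sigma)\le A\sigma$, call $I=[(j-3)\sigma,(j+1)\sigma]$ a *block* of size $\sigma$. On this block, $2\sigma\le d\le(A+3)\sigma$. Define
$$f_I(t)=\sigma^\gamma\psi(t/\sigma-j+2),\qquad g_I(t)=\sigma^\gamma\psi(t/\sigma-j).$$
These are supported on the left and right halves of $I$ respectively.

Take an integer $L$ with $2^L\ge A+3$, and give $I$ the colour $(k\bmod L,\ j\bmod2^L)$. Distinct blocks of one colour, with sizes $\sigma\ge\sigma'$, are at distance at least
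$$\max\{\sigma,\ 2^{L/2}\sqrt{\sigma\sigma'}\}.\tag{12}$$
For equal sizes this holds because the distance is at least $(2^L-4)\sigma$. Otherwise $\sigma'\le2^{-L}\sigma$, so $d\ge2\sigma$ on one block and $d\le\sigma$ on the other.

Let $f$ and $g$ have one coordinate for each colour, equal to the sum of the $f_I$, respectively the $g_I$, of that colour. They are $\gamma$-tame, have period $2^L$ and satisfy $f_ig_i=0$.

We always have $\bar f\cdot g(t)\ge0$. If $\eta\tau\le d(t)\le\tau/\eta$, choose $\sigma$ with $\eta\tau/12<\sigma\le\eta\tau/6$, and $j$ with $|t-j\sigma|\le\sigma/2$. These define a block $I$. The support of $f_I$ lies in $[s,t]$, and $g_I(t)\ge\sigma^\gamma/2$. Hence
$$\bar f\cdot g(t)\ge\sigma^{1+2\gamma}/(2\tau)\ge c_\eta\omega,$$
with $c_\eta$ independent of $L$.

It remains to bound $\bar f\cdot g(s)$. The number of blocks with $g_I(s)>0$ is bounded in terms of $A$. For each of them $f_I$ vanishes on $[s,t]$, so $I$ contributes only if another block of its colour meets $[s,t]$. By (12), its contribution is then at most $(2^{-L}\tau^2)^\gamma$. Its size is also at most $\tau$, so $d(t)\le(A+4)\tau$ and $\tau^{2\gamma}\lesssim\omega$. Thus $\bar f\cdot g(s)\lesssim2^{-L\gamma}\omega$, with a constant independent of $L$. Taking $L$ large gives the result. $\square$

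Next the two constructions are combined, with the denominators in (9) frozen at positive values $a_i$ and $b_i$. Put
$$\Psi(v)=\frac12\sum_i\Big[\frac{(v_i)_+^2}{a_i}+\frac{(-v_i)_+^2}{b_i}\Big],\qquad\Gamma(v',v)=\Psi(v')-\Psi(v)-\nabla\Psi(v)\cdot(v'-v).$$
Since $v\cdot\nabla\Psi(v)=2\Psi(v)$, a function $v(t)$ satisfies
$$E[v]:=\Gamma(\bar v,v(t))-\Gamma(\bar v,v(s))=\Delta\Psi(v)-\bar v\cdot\Delta\nabla\Psi(v).$$

**Lemma 8.** *There are weights $a_i,b_i>0$ and a $\gamma$-tame function $v$, with an integer period $T$ and mean zero over a period, such that $E[v]-\Delta h\ge c\omega$ for all small $\tau$.*

*Proof.* By tameness, $Q[U]-\Delta h\ge-K\omega$ for $\tau\le1$. With $c$ as in Lemma 6, choose $R$ so that $R^2c_\eta=K+c$. Apply Lemma 7 with $\zeta=c/(2R^2)$, and multiply $f$ and $g$ by $R$. Then for all small $\tau$,
$$Q[U]+\bar f\cdot\Delta g-\Delta h\ge c\omega/2.$$

Let $v=(U,f-\epsilon g)$. Use the weights $(a_i,b_i)=(1,1)$ for the coordinates of $U$, and $(1/\epsilon,\epsilon)$ for the others. Then $\nabla\Psi(v)=(U,\epsilon f-g)$, and
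$$E[v]=Q[U]+\bar f\cdot\Delta g+\epsilon Q[f]+\epsilon Q[g]+\epsilon^2\bar g\cdot\Delta f.$$
If $\Delta f_i\ne0$, then $g_i$ vanishes at $s$ or at $t$, so $\bar g_i\le\operatorname{osc}g_i$. The last three terms are therefore $O(\epsilon\omega)$, and the required inequality holds for small $\epsilon$.

To make the mean zero, add to $v$ a periodic Lipschitz function supported at positive distance from $Z$. Only intervals $[s,t]$ meeting its support are affected. On these, for small $\tau$, the new $v$ is uniformly Lipschitz, so $E[v]=O(\tau^2)$. On the same intervals $-\Delta h\gtrsim\tau\gtrsim\omega$ by Lemma 6(i). Hence the inequality persists for small $\tau$. $\square$

For a continuously differentiable interior curve $x(t)$ in a two-route network, put $p(t)=\kappa(x(t),x'(t))$ and
$$m(s,t)=-\Delta x\cdot\Delta p.$$
Call a periodic curve *regular* if $x'$ never vanishes, $x'$ is $\gamma$-Hölder and $x'\cdot p$ is $2\gamma$-Hölder.

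**Lemma 9.** *Some two-route network has a regular periodic curve with $m(s,t)\ge c\tau^2$ for all small $\tau$.*

*Proof.* For large $A$, append two coordinates with weights $(1,1)$ to $v$, and put
$$u(t)=\big(v(t),\,A\cos(2\pi t/T),\,A\sin(2\pi t/T)\big).$$
Let $y(t)=\int_0^tu$, which is periodic, and let $\epsilon=A^{-4}$. Define $\Psi_t$ and $\Gamma_t$ as above, but with weights $a_i-\epsilon y_i(t)$ and $b_i+\epsilon y_i(t)$. Write $\|\cdot\|_t=\sqrt{2\Psi_t(\cdot)}$, and put
$$N_t=A+h(t)/A,\qquad\mu_t=N_t/\|u(t)\|_t,\qquad q(t)=\mu_t\nabla\Psi_t(u(t)).$$
The definition of $\Gamma_t$ gives the identity
$$\bar u\cdot q(t)=N_t\|\bar u\|_t-\mu_t\Gamma_t(\bar u,u(t))+\tfrac12\mu_t\big(\|\bar u\|_t-\|u(t)\|_t\big)^2.\tag{13}$$
It also holds at time $s$, with the same $\bar u$.

Let $\tau\le A^{-3}$. The constants below are independent of $A$. The weights differ from $a_i,b_i$ by $O(A^{-3})$, and have Lipschitz constants $O(A^{-3})$. At both times, $\|\bar u\|$ and $\|u\|$ equal $A+O(1)$, and $\mu=1+O(1/A)$.

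For the first term of (13), we have $\|\bar u\|_t^2-\|\bar u\|_s^2=O(\tau/A)$, and therefore
$$N_t\|\bar u\|_t-N_s\|\bar u\|_s=\Delta h+O(\omega/A).$$
In the second term, the appended coordinates contribute $O(A^2\tau^2)=O(\omega/A)$. Since $(\operatorname{osc}v)^2\lesssim\omega$,
$$\mu_t\Gamma_t(\bar u,u(t))=\Gamma(\bar v,v(t))+O(\omega/A).$$
For the third term, $\|\bar u\|_t^2-\|u(t)\|_t^2=O(\operatorname{osc}v+A^2\tau)$, so this term is $O(\omega/A^2+A^2\tau^2)=O(\omega/A)$. The last two estimates also hold at time $s$. Consequently
$$-\Delta y\cdot\Delta q=-\tau\,\bar u\cdot\Delta q=\tau\big(E[v]-\Delta h+O(\omega/A)\big)\gtrsim\tau^2,$$
once $A$ is fixed large enough.

Take demands $a_i+b_i$ and flows $x=b+\epsilon y$. Traverse this curve in a new time $\tilde t$ with $d\tilde t=dt/\mu_t$. Its velocity is $\epsilon\mu_tu\ne0$, so $p=\epsilon q$ and $x'\cdot p=\epsilon^2N_t^2$. The time change is bi-Lipschitz, so the curve is regular and satisfies the stated inequality. $\square$

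**Lemma 10.** *Some two-route network has a regular curve of period $2\pi$ with*
$$m(s,t)\ge c\operatorname{dist}(t-s,2\pi\mathbb Z)^2\qquad\text{for all }s,t.$$

*Proof.* Rescale time so that the curve of Lemma 9 has period $2\pi$. It satisfies $m\ge c\tau^2$ for $\tau\le\tau_1$, say, and $m$ is bounded. The function $m$ is additive over OD pairs, symmetric and periodic in each argument. It therefore suffices to append a smooth $2\pi$-periodic curve with
$$m(s,t)\ge K(1-\cos\tau)^2-\tfrac c2\tau^2\qquad(0<\tau\le\pi),\tag{14}$$
where $K$ is as large as we please.

Let $y(t)=\sin t-\frac14\cos2t$, so that $|y'|=|\cos t|(1+\sin t)$. Let $\kappa_0(v)=2v-|v|$, which is (9) with demand $4/3$ and flow $1/3$. Write $\langle\cdot\rangle$ for the mean over a period in $s$, with $\tau$ fixed. Then $\langle\Delta y\,\Delta y'\rangle=0$, and
$$\langle\sin s\,|y'(s)|\rangle=\langle\cos2s\,|y'(s)|\rangle=\frac2{3\pi}.$$
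It follows that
$$\langle-\Delta y\,\Delta\kappa_0(y')\rangle=\big\langle(2y(s)-y(s+\tau)-y(s-\tau))\,|y'(s)|\big\rangle=\frac2{3\pi}(1-\cos\tau)^2.$$

The function $-\Delta y\,\Delta\kappa_0(y')/\tau^2$ extends continuously to $\tau=0$. This is clear where $y'\ne0$. At a zero of $y'$, one difference quotient tends to zero and the other is bounded. Hence the averages of this function over $n$ equally spaced translates in $s$ converge to its mean, uniformly in $s$ and in $0<\tau\le\pi$.

Take $n$ OD pairs with demands $4/3$ and flows $1/3+\epsilon y(t+2\pi j/n)$, for $j=1,\dots,n$. Each saving differs from the corresponding $\epsilon\kappa_0(y')$ by a function with Lipschitz constant $O(\epsilon^2)$. So for any $\delta>0$, taking $n$ large and $\epsilon$ small gives
$$m(s,t)\ge n\epsilon^2\Big[\frac2{3\pi}(1-\cos\tau)^2-\delta\tau^2\Big].$$
Multiplying these flows and demands by a common factor leaves the savings unchanged and multiplies $m$ by that factor. Choosing $\delta$ small in terms of $c/K$, and then choosing the factor, gives (14). $\square$

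The last lemma is an extension result of the type in Minty (1970). Here $\|\cdot\|_r$ is the $\ell^r$ norm.

**Lemma 11.** *Let $r\ge4$ and $c>0$. Suppose that a map $H$ from a non-empty subset of $\mathbb R^n$ to $\mathbb R^n$ satisfies*
$$(x-\hat x)\cdot(H(x)-H(\hat x))\ge c\|H(x)-H(\hat x)\|_r^r.\tag{15}$$
*Then $H$ has an extension to $\mathbb R^n$ satisfying (15). This extension is monotone and $1/(r-1)$-Hölder.*

*Proof.* For real $a$ and $b$,
$$|a-b|^r\ge|a|^r+|b|^r-rab\big(|a|^{r-2}+|b|^{r-2}\big).\tag{16}$$
It is enough to check this for $a=1$ and $|b|\le1$. For $b\ge0$ it follows from $(1-b)^r\ge1-rb$. For $b<0$ it follows from $(1+|b|)^r\ge1+r|b|+\frac12r(r-1)b^2$ and $\frac12r(r-1)\ge r+1$.

By Zorn's lemma it suffices to extend $H$ to one further point $x$. Each existing point confines $H(x)$ to a compact set, so it suffices to consider finitely many points $x_j$, with values $H_j$. For a probability vector $\lambda$, and $z$ in the convex hull of the $H_j$, put
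$$\Theta(\lambda,z)=\sum_j\lambda_j\big[(x-x_j)\cdot(z-H_j)-c\|z-H_j\|_r^r\big].$$
At $z=\sum\lambda_jH_j$ we have
$$\sum_j\lambda_j(x-x_j)\cdot(z-H_j)=\tfrac12\sum_{j,l}\lambda_j\lambda_l(x_j-x_l)\cdot(H_j-H_l)\ge\tfrac c2\sum_{j,l}\lambda_j\lambda_l\|H_j-H_l\|_r^r.$$
Apply (16) to the coordinates of $H_j-z$ and $H_l-z$. The cross terms average to zero, so $\Theta(\lambda,z)\ge0$.

Since $\Theta$ is linear in $\lambda$ and concave in $z$, the minimax theorem gives a single $z$ with $\Theta(\lambda,z)\ge0$ for all $\lambda$. Take $H(x)=z$. The final statement follows from (15) and the Cauchy–Schwarz inequality. $\square$

**Theorem 3.** *For every $0<\theta<1/3$ there is a two-route network with a positive, strongly monotone, $\theta$-Hölder route cost vector for which:*

*(i) the process (1) has a non-constant periodic solution whose orbit lies in the relative interior of $D$ and contains no equilibrium;*

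*(ii) for some interior starting point $X_1$, the MSA iterates (2) with $\alpha_n=1/n$ stay in $D$, and their set of limit points is this orbit.*

*Proof.* Put
$$r=1+\frac1\theta>4,\qquad\lambda=\frac1{1-\theta}\in\Big(1,\frac32\Big),\qquad\nu=\frac{1+2\lambda}4\in\Big(\frac34,1\Big).$$
Choose $\gamma<1/2$ so close to $1/2$ that $\gamma r\ge2$ and $\nu_1:=\gamma/(1-\gamma)>\nu$. Let $x(t)$ be the curve of Lemma 10, with savings $p(t)$.

We prescribe the vectors $\mathbf x_n$ of first-link flows. The savings that make them MSA iterates are
$$\mathbf p_n=\kappa\big(\mathbf x_n,\ n(\mathbf x_{n+1}-\mathbf x_n)\big).$$
There are three groups of OD pairs. The first follows the curve, the second separates nearby iterations and the third separates different circuits of the curve. From now on $\Delta$ denotes the difference between iterations $n'>n$.

*First group.* Let $t_n=\sum_{j<n}1/j$, and use the flows $x(t_n)$. Their savings are $p_n=\kappa(x(t_n),v_n)$, where $v_n$ is the mean of $x'$ on $[t_n,t_{n+1}]$. We claim that
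$$|p_n-p(t_n)|\lesssim n^{-\gamma},\qquad|x'(t_n)\cdot(p_n-p(t_n))|\lesssim n^{-2\gamma}.\tag{17}$$
The first bound is immediate. For the second, the function $v\mapsto\frac12v\cdot\kappa(x(t_n),v)$ has the Lipschitz gradient $\kappa(x(t_n),\cdot)$. By regularity, its values at $x'(u)$ and $x'(t_n)$ differ by $O(n^{-2\gamma})$ for $u\in[t_n,t_{n+1}]$. Taylor expansion and averaging over $u$ give
$$p(t_n)\cdot(v_n-x'(t_n))=O(n^{-2\gamma}).$$
Also
$$x'(t_n)\cdot p_n-v_n\cdot p(t_n)=O(|v_n-x'(t_n)|^2),$$
because only coordinates in which the two velocities have opposite signs contribute. Together these prove (17).

Put $\sigma=\operatorname{dist}(t_{n'}-t_n,2\pi\mathbb Z)$. Then $\Delta x=\pm\sigma x'(t_n)+O(\sigma^{1+\gamma})$, and the same holds with $x'(t_{n'})$. By Lemma 10, (17) and Young's inequality, this group contributes to $-\Delta\mathbf x\cdot\Delta\mathbf p$ at least
$$c\sigma^2-K\big(\sigma n^{-2\gamma}+\sigma^{1+\gamma}n^{-\gamma}\big)\ge\tfrac c2\sigma^2-K'n^{-2\nu_1}.$$

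*Second group.* Choose $\vartheta$ close to $\pi$, with $\vartheta/2\pi$ a quadratic irrational, so that $\xi=(1-e^{\mathrm i\vartheta})/2$ satisfies $|\xi-1|\le\theta/4$. Liouville's inequality gives $|e^{\mathrm ij\vartheta}-1|\gtrsim1/j$ for $j\ge1$. Put $y_n=n^{-\lambda}e^{\mathrm in\vartheta}$. Use two OD pairs with demands 4 and flows $2+\operatorname{Re}y_n$ and $2+\operatorname{Im}y_n$.

Let $F(y)=|y|^{\theta-1}y$, so that $F(y_n)=ny_n$. By (9), the two savings, written as one complex number, equal $-\xi F(y_n)+O(n^{-\lambda})$. For $|\hat y|\le|y|$ we have
$$(F(y)-F(\hat y))\cdot(y-\hat y)\ge\theta|y|^{\theta-1}|y-\hat y|^2,\qquad|F(y)-F(\hat y)|\le2|y|^{\theta-1}|y-\hat y|.$$
The first inequality follows by integrating the Jacobian of $F$ along the segment. The second follows from $|F(\hat y)-|y|^{\theta-1}\hat y|\le|y|^{\theta-1}(|y|-|\hat y|)$. Hence this group contributes at least
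$$\tfrac\theta2n|\Delta y|^2-Kn^{-\lambda}|\Delta y|\ge\tfrac\theta4n|\Delta y|^2-K'n^{-2\nu_1}.$$

*Third group.* Let $z_1=1$ and $z_{n+1}=(1-\frac1{2n})z_n$, so that $z_n$ is of exact order $n^{-1/2}$. Use one OD pair with demand $3B$ and flow $B(1+z_n)$, where $B\ge1$ is chosen below. Its saving is $-z_n/(2+2z_n)$, and it contributes at least $B(\Delta z)^2/8$.

*Combining the groups.* Put
$$S=\sigma^2+n|\Delta y|^2+B(\Delta z)^2.$$
We have shown that $-\Delta\mathbf x\cdot\Delta\mathbf p\ge cS-Kn^{-2\nu_1}$, with $c$ and $K$ independent of $B$. Moreover,
$$S\gtrsim n^{-2\nu},\tag{18}$$
again independently of $B$. To see this, put $j=n'-n$ and consider three cases.

1. If $j\le n^{1-\nu}$, then $|\Delta y|\gtrsim n^{-\lambda}/j$, so $n|\Delta y|^2\gtrsim n^{2\nu-1-2\lambda}=n^{-2\nu}$.
2. If $n^{1-\nu}<j\le n$, then $\sigma=t_{n'}-t_n\ge n^{-\nu}/2$.
3. If $j>n$, then $|\Delta z|\ge z_n-z_{2n}\gtrsim n^{-1/2}\ge n^{-\nu}$.

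Since $\nu_1>\nu$, there is an $n_0$, independent of $B$, such that
$$-\Delta\mathbf x\cdot\Delta\mathbf p\ge cS/2\tag{19}$$
whenever $n\ge n_0$. For $n<n_0$ we have $S\ge B(z_n-z_{n+1})^2$, so (19) holds for all $n<n'$ once $B$ is large. Fix such a $B$.

Clearly $|\Delta\mathbf x|^2\lesssim S$. Also $|\Delta\mathbf p|^r\lesssim S$, as we check for each group using (18). In the first group,
$$(\sigma^\gamma+n^{-\gamma})^r\lesssim\sigma^2+n^{-2}\lesssim S.$$
In the second, $|\Delta y|\le2n^{-\lambda}$ and $r-1=\lambda(r-2)$, so
$$(n|\Delta y|+n^{-\lambda})^r\lesssim n|\Delta y|^2+n^{-2}\lesssim S.$$
In the third, the savings differ by at most $|\Delta z|\le1$.

*The costs.* These bounds and (19) show that, for small $c_1>0$, the values $H(\mathbf x_n)=-\mathbf p_n-c_1\mathbf x_n$ satisfy (15) with some positive constant. Extend $H$ by Lemma 11, noting that $1/(r-1)=\theta$. Give each second link a large constant cost $C_0$, and give the first link of OD pair $i$ the cost
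$$C_0+H_i(\mathbf x)+c_1x_i.$$
On $D$ these costs are positive, strongly monotone and $\theta$-Hölder. The saving at $\mathbf x_n$ is $\mathbf p_n$, so the interior points $\mathbf x_n$ are exactly the MSA iterates from $\mathbf x_1$.

Since $t_n\to\infty$ and $t_{n+1}-t_n\to0$, the limit points of the iterates form the curve $(x(t),2,2,B)$. The savings in the second and third groups tend to zero. By (17) and continuity of the costs, the savings on this curve are therefore $(p(t),0,0,0)$. Hence the curve solves (1). Its velocity never vanishes, so it contains no equilibrium. $\square$

Notice that the equilibrium in Theorem 3 is unique, by strong monotonicity. The periodic orbit also rules out every strictly decreasing Lyapunov function, so the threshold does not depend on the choice of $V$. The theorem does not assert that the orbit attracts an open set of starting points.

## 6 Conclusion

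The paper asked how smooth monotone costs must be for pairwise route swapping to converge in the steady state model. Hölder continuity with exponent $1/3$ was shown to be sufficient on every network. Under this condition Smith's descent inequality holds in integrated form, small fixed steps lead close to equilibrium, and MSA converges to the set of equilibria. For every smaller exponent, both the continuous process and MSA were shown to fail from some starting point on some network with strongly monotone, non-separable costs. These networks are large and depend on the exponent. It remains open whether a smaller exponent suffices when the number of routes is fixed.
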